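# Nonparametric vector autoregression from subsampled data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A first-order conditionally heteroscedastic autoregressive nonlinear (CHARN) process of dimension $d\ge2$ is recorded only at every $k$th step, and $k$ is unknown. We show that the one-step model can generically be recovered. Suppose that the innovation coordinates are i.i.d. with a smooth, positive, light-tailed density satisfying a non-Gaussianity condition. Then, for a residual set of bounded $C^2$ mean and volatility functions, the recorded series determines $k$, both functions and the innovation density, among first-order models with $C^2$ coefficients and Schwartz innovation densities. The proof uses Saint-Venant's compatibility equations, which the transition density satisfies whatever the innovation law. If the density is known (it may then be normal) and $k$ is bounded, least squares finds $k$ and estimates mean and volatility in $L_2$ at the rate $n^{-2/(4+d)}$, on an open dense subset of a $C^2$ ball. This rate is optimal even for the fully observed series.

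## 1. Nonparametric vector autoregression from subsampled data

An economic time series need not be recorded at the interval at which it evolves. For linear Gaussian models this creates a classical identification problem, since a matrix has many roots; see Phillips (1973) and Palm and Nijman (1984). Drost and Nijman (1993) described how GARCH models change with the sampling interval.

The latter work is among the motives of Härdle et al. (1998) for the vector CHARN model. With one lag, as in their application, it reads

$$Y_i=f(Y_{i-1})+\Sigma^{1/2}(Y_{i-1})\xi_i,\qquad Y_i\in\mathbb R^d. \tag{1.1}$$

Here $\Sigma^{1/2}$ is the symmetric root, and the i.i.d. vectors $\xi_i$ have i.i.d. coordinates with density $q$. They estimate twice differentiable $f$ and $\Sigma$ at the rate $n^{-2/(4+d)}$.

Since $f$, $\Sigma$ and $q$ are all free, one might expect (1.1) to fit at any frequency, so that the data would say nothing about the steps between observations. We therefore ask: *if only $Y_0,Y_k,Y_{2k},\dots$ are recorded, can $k$, $f$ and $\Sigma$ be recovered, and at what rate?* For generic models with $d\ge2$ they can. When $q$ is known, nothing is lost in the rate.

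The closest earlier results concern linear models and diffusions. Gong et al. (2015) and Tank et al. (2019) showed that independent non-Gaussian innovations can identify a subsampled linear vector autoregression. Mlikota (2026) studies the identification of the latent frequency of a linear autoregression. For scalar diffusions, Gobet et al. (2004) proved that low-frequency sampling makes nonparametric estimation ill-posed and slows the minimax rates. Nickl (2024) obtained identification and consistency for multidimensional diffusions in divergence form. These arguments use linearity or a self-adjoint generator, and (1.1) has neither.

We use the symmetric root instead. A $k$-step conditional expectation depends on the starting point only through $(f,\Sigma^{1/2})$. As a function of this pair, it solves differential equations that do not involve $q$. Two models with the same observations must be related by a symmetry of these equations, and the symmetries turn out to be affine. The independence of the innovation coordinates then excludes all but the identity.

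The equations are analogous to those of John (1938) for line integrals. The computation of their symmetries is a prolongation argument of the kind studied by Fu and Hwang (2012). Genericity is used in the manner of Takens (1981).

Section 2 defines the estimators and Section 3 states the results. Section 4 applies them to temporal aggregation. Section 5 contains the proofs.

## 2. The estimators

Throughout, $d\ge2$. We observe $Z_i=Y_{ki}$, $i=0,\dots,n$, from a stationary solution of (1.1).

Let $\Theta\subset\mathbb R^N$, $N=d(d+3)/2$, be the set of pairs $\vartheta=(a,S)$ with $a\in\mathbb R^d$ and $S$ symmetric positive definite. Write $p_\vartheta$ for the density of $a+S\xi_1$, and put $\theta=(f,\Sigma^{1/2})$. For bounded $u$ define

$$Gu(\vartheta)=\int u\,p_\vartheta,\qquad Pu=P_{\theta,q}u=(Gu)\circ\theta. \tag{2.1}$$

Thus $P$ is the transition operator of $\{Y_i\}$, and $P^k$ is that of $\{Z_i\}$. We write $\nu P$ for its action on signed measures.

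Let $C_b^2$ be the Banach space of functions with bounded continuous derivatives up to order two. Our parameter space is its open subset

$$\mathcal F=\{\theta\in C_b^2:\ \inf_x\lambda_{\min}(\Sigma^{1/2}(x))>0\}.$$

For estimation we use $\mathcal F_0=\{\theta:\|\theta\|_{C_b^2}\le C_0,\ \Sigma^{1/2}\ge C_0^{-1}I\}$, with $C_0$ so large that $\mathcal F_0$ has interior points. The values of all $\theta\in\mathcal F_0$ lie in a compact convex set $\Theta_0\subset\Theta$.

Let $h_1,h_2,\dots$ be the indicators of the boxes with rational corners, and let $H=(2^{-j}h_j)_{j\ge1}$, a function with values in the unit ball of $\ell_2$. Put $\varepsilon_n=n^{-2/(4+d)}$. Let $\mathcal N_n\subset\mathcal F_0$ be a smallest $\varepsilon_n$-net for the norm $\sup_x(1+|x|)^{-3}|\theta(x)|$. Given $q$ and an upper bound $k_0$ for $k$, define

$$(\hat k,\hat\theta)=\arg\min_{l\le k_0,\ \tilde\theta\in\mathcal N_n}\ \sum_{i=1}^n\big|H(Z_i)-P^l_{\tilde\theta,q}H(Z_{i-1})\big|^2. \tag{2.2}$$

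The estimators of mean and volatility are given by $\hat\theta=(\hat f,\hat\Sigma^{1/2})$. We make no claim of computational efficiency.

## 3. The asymptotic results

We use the following conditions.

(A1) The density $q$ is a Schwartz function with mean 0 and variance 1.

(A2) $q>0$, and $\int e^{c|y|}q(y)\,dy<\infty$ for some $c>0$.

(A3) The functions $y^iq^{(j)}(y)$, $0\le i,j\le3$, are linearly independent.

Condition (A1) makes $Gu$ smooth. Condition (A2) gives ergodicity and ensures that $q$ is determined by its moments. Condition (A3) excludes the normal law. It holds for the logistic density, which has infinitely many complex poles and so solves no linear differential equation with polynomial coefficients. It also holds for mixtures of four or more distinct normal laws, because each component would have to solve the same equation of order at most three.

**Lemma 3.1.** *Assume* (A1) *and* (A2). *For $\theta\in\mathcal F$ the chain is uniformly ergodic, with constants uniform on $\mathcal F_0$, and has a positive stationary density $\pi=\pi_\theta$. The operator $P:L_\infty\to C_b^2$ is compact. Both $P$ and $\pi\in L_1$ depend smoothly on $\theta$, and the derivative of $Pu$ in the direction $v$ is $(DGu\circ\theta)v$.*

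A set is *residual* if its complement is a countable union of nowhere dense sets. Residual subsets of $\mathcal F$ are dense. By a *competitor* we mean a pair $(\tilde\theta,\tilde q)$ such that $\tilde\theta:\mathbb R^d\to\Theta$ has a locally Lipschitz derivative and $\tilde q$ satisfies (A1). It need not be bounded or generic.

**Theorem 1.** *Under* (A1)–(A3) *there is a residual set $\mathcal R\subset\mathcal F$, depending on $q$, such that for all $\theta\in\mathcal R$, all $k,l\ge1$ and all competitors,*

$$P_{\theta,q}^k=P_{\tilde\theta,\tilde q}^l\quad\Longrightarrow\quad l=k,\quad\tilde f=f,\quad\tilde\Sigma=\Sigma,\quad\tilde q=q. \tag{3.1}$$

*If $q$ is standard normal, the same holds for competitors with $\tilde q=q$.*

**Theorem 2.** *Let $q$ be known, and let it satisfy* (A1)–(A3) *or be standard normal. There is a relatively open dense set $\mathcal U\subset\mathcal F_0$ with the following property. Each point of $\mathcal U$ has a neighborhood $\mathcal V$ in $\mathcal F_0$ and constants $c,C>0$ such that, for all $\theta\in\mathcal V$ and $k\le k_0$,*

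$$\Pr(\hat k\ne k)\le Ce^{-cn},\qquad E\int\big(|\hat f-f|^2+|\hat\Sigma-\Sigma|^2\big)\pi_\theta\le Cn^{-4/(4+d)}.$$

**Theorem 3.** *Assume* (A1) *and* (A2), *fix $k$, and let $\mathcal V\subset\mathcal F_0$ be nonempty and relatively open. There is $c>0$ such that, for large $n$, every estimator $\bar f$ based on the complete path $Y_0,Y_1,\dots,Y_{kn}$ satisfies*

$$\sup_{\theta\in\mathcal V}E\int|\bar f-f|^2\pi_\theta\ge cn^{-4/(4+d)}.$$

*The same holds for $\Sigma$.*

Like generic $C^2$ functions, the members of our set $\mathcal R$ are not $C^3$ on any open set. This feature is only a tool for Theorem 2: the set $\mathcal U$ is open, so it contains infinitely differentiable models.

## 4. Application

Taking $l=1$ in Theorem 1 shows that the CHARN class is not closed under subsampling. Under (A1)–(A3), for $\theta\in\mathcal R$ and any $k\ge2$, no competitor has the transition operator $P^k$, although its innovation law may be chosen anew. A generic model thus has a time unit of its own, and the data reveal it.

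A smoother applied directly to $\{Z_i\}$ estimates the $k$-step moments

$$P^{k-1}f\qquad\text{and}\qquad P^{k-1}(\Sigma+ff^{\mathrm T})-(P^{k-1}f)(P^{k-1}f)^{\mathrm T}.$$

These flatten geometrically in $k$, and the second confounds mean with volatility. The estimator (2.2) undoes both effects. In the bivariate setting of the exchange rate study of Härdle et al. (1998), one daily observation per week gives the daily surfaces at the rate $n^{-1/3}$, under the conditions of Theorem 2.

An exceptional set is unavoidable. A constant $\theta$ does not determine $k$. If $q$ and $\Sigma$ are even and $f$ is odd, then $P$ commutes with the reflection $y\mapsto-y$, so $(f,\Sigma)$ and $(-f,\Sigma)$ give the same $P^2$.

Our results do not cover several lags, $d=1$, or observed sums of consecutive values. For unknown $q$ we have proved identification but no rate.

## 5. Proofs

Lemmas 5.1–5.3 give three generic properties, which together define $\mathcal R$. Lemma 5.4 is the algebraic core of Theorem 1. Lemmas 5.5 and 5.6 turn identification into a Lipschitz bound, from which Theorem 2 follows. Conditions (A1) and (A2) are in force throughout, and *smooth* means $C^\infty$.

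**Proof of Lemma 3.1.** The map $\vartheta\mapsto p_\vartheta$ is smooth into the Schwartz space. Hence, on compact subsets of $\Theta$, every derivative of $Gu$ is bounded by a multiple of $\|u\|_\infty$. This gives the smoothness of $P$ and, by the Arzelà–Ascoli theorem, its compactness. Also, $p_\vartheta(y)$ is bounded below for $(\vartheta,y)$ in compact sets, which is Doeblin's condition. So $I-P$ is invertible on integrable functions of integral zero, and $\pi_\theta$ is smooth in $\theta$. □

Put $\Delta_t^3\theta(x)=\theta(x+3t)-3\theta(x+2t)+3\theta(x+t)-\theta(x)$. Call a map $\theta$ with locally Lipschitz derivative *rough at $x$* if the limits of sequences

$$\frac{\Delta^3_{t_j}\theta(x_j)}{j|t_j|^3},\qquad x_j\to x,\quad t_j\to0, \tag{5.1}$$

span $\mathbb R^N$.

**Lemma 5.1.** (i) *The everywhere rough maps are residual in $\mathcal F$.*

(ii) *Let $\theta$ be rough on an open set $O$. If a smooth function $g(x,\vartheta)$ vanishes on $\{(x,\theta(x)):x\in O\}$, then so do all its derivatives in $\vartheta$.*

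(iii) *Let $\theta=\Phi\circ\tilde\theta$ be everywhere rough, where $\Phi:\Theta\to\mathbb R^N$ is smooth and $\tilde\theta$ has a locally Lipschitz derivative. Then, on a dense open set, $D\Phi\circ\tilde\theta$ is invertible and $\tilde\theta$ is rough.*

**Proof.** (i) Fix a rational ball, a basis vector $e$ and an integer $j$. Consider the maps for which $|\Delta_t^3\theta(x)/(j|t|^3)-e|<1/j$ for some $x$ in the ball and some $0<|t|<1/j$. They form an open set. To see that it is dense, mollify $\theta$ near a point $x$ of the ball. Then add $\epsilon^3\psi((\cdot-x)/\epsilon)$, where the test function $\psi$ is chosen to make $\partial_1^3\theta(x)=je$. This term has norm $O(\epsilon)$. Now intersect these countably many sets.

(ii) Taylor's formula gives, locally uniformly,

$$\Delta_t^3[g(\cdot,\theta)](x)=D_\vartheta g(x,\theta(x))\,\Delta_t^3\theta(x)+O(|t|^3). \tag{5.2}$$

Indeed, the quadratic term at $x+it$ is $i^2$ times a fixed quantity, up to $O(|t|^3)$, and the third difference removes it. So $D_\vartheta g$ annihilates all limits (5.1) and vanishes on the graph. Iterate.

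(iii) The open sets on which $D\Phi\circ\tilde\theta$ has constant rank have a dense union. On such a set the range varies continuously, so by (5.2) it contains the limits (5.1) for $\theta$. The rank is therefore $N$. Solving (5.2) for $\Delta_t^3\tilde\theta$ shows that $\tilde\theta$ is rough there. □

**Lemma 5.2.** *For $\theta$ in a residual set the following holds. If $\nu\ne0$ has the form $p_\vartheta-p_{\vartheta'}$ or $\sum_{|\alpha|\le3}c_\alpha\partial_\vartheta^\alpha p_\vartheta$, then $\nu P^j\ne0$ for all $j$.*

**Proof.** Each of the two families is smoothly indexed by a parameter $\tau$ in an open subset of some $\mathbb R^r$. Put $\Xi_j(\theta,\tau)=\nu_\tau P^j\in L_1$.

Suppose that $\theta$ is everywhere rough, $\nu_\tau\ne0$, and $j$ is the first index with $\Xi_j(\theta,\tau)=0$. We claim that $D_\theta\Xi_j$ has infinite rank. The functions $w_i=\nu_\tau P^i$ are smooth, and $w_{j-1}(x_0)\ne0$ for some $x_0$. If $h\in L_\infty$ annihilates the range of $D_\theta\Xi_j$, then

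$$\sum_{i=0}^{j-1}w_i(x)\,D(GP^{j-1-i}h)(\theta(x))=0\quad\text{for all }x.$$

Put $T=\sum_iw_i(x_0)P^{j-1-i}$. By Lemma 5.1(ii), all derivatives of $GTh$ of positive order vanish at $\theta(x_0)$. So $Th$ annihilates the functions $\partial_{a_1}^mp_{\theta(x_0)}$, $m\ge1$, which are linearly independent by their Fourier transforms. But $T$ is a nonzero multiple of the identity plus a compact operator, so it maps subspaces of finite codimension to subspaces of finite codimension. The space of such $h$ therefore has infinite codimension, proving the claim.

Now fix $j$ and a closed rational ball $K$ of parameters. Let $O$ be the set of $\theta$ for which there is an $(r+1)$-dimensional space $V\subset C_b^2$ on which $D_\theta\Xi_j(\theta,\tau)$ is injective for all $\tau\in K$. This set is open. Let $B$ be its relatively closed subset on which $\Xi_j(\theta,\cdot)$ has a zero in $K$.

For $\theta\in O$, the implicit function theorem shows that the zeros $(v,\tau)\in V\times K$ of $\Xi_j(\theta+v,\tau)$ with small $v$ lie on finitely many $C^1$ graphs $v=v(\tau)$. Their projections are null sets in $V$. Hence $B$ is nowhere dense. By the claim, every everywhere rough $\theta$ that violates the lemma lies in one of these countably many sets. □

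Let $\mathbb K$ be the countable field generated by the moments of $q$.

**Lemma 5.3.** *For $\theta$ in a residual set, the moments $\mu_\beta=\int\theta(x)^\beta\pi_\theta(x)\,dx$, $\beta\in\mathbb N_0^N\setminus\{0\}$, are algebraically independent over $\mathbb K$.*

**Proof.** Let $g$ be a polynomial, and let $u$ be a bounded solution of $u-Pu=g\circ\theta-\int(g\circ\theta)\pi$. Differentiating $\pi=\pi P$ shows that the derivative of $\int(g\circ\theta)\pi_\theta$ in the direction $v$ is

$$\int D(g+Gu)(\theta(x))\,v(x)\,\pi(x)\,dx.$$

Suppose that it vanishes for all $v$, and that $\theta$ is everywhere rough. Then $D(g+Gu)\circ\theta=0$, so $g\circ\theta+Pu$ is constant. Hence $u$ is constant and $Dg\circ\theta=0$. By Lemma 5.1(ii), $g$ is constant.

Thus every finite vector of moments is a submersion at a dense set of $\theta$. For each nonzero polynomial over $\mathbb K$, the set of $\theta$ whose moments annul it is therefore closed with empty interior. There are countably many such polynomials. □

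We turn to the differential equations. Put $v\odot w=(vw^{\mathrm T}+wv^{\mathrm T})/2$. Let $\partial_v$ be the derivative in $a$ along $v$, and $\partial_{v\odot w}$ the derivative in $S$ along $v\odot w$. Define

$$L_{v,w}=\partial_w^2\,\partial_{v\odot v}+\partial_v^2\,\partial_{w\odot w}-2\,\partial_v\partial_w\,\partial_{v\odot w}.$$

On functions $u(a+S\xi)$ we have $2\partial_{v\odot w}=(w^{\mathrm T}\xi)\partial_v+(v^{\mathrm T}\xi)\partial_w$. So $L_{v,w}$ annihilates them, and

$$L_{v,w}\,p_\vartheta=0\quad\text{for every }q\text{ satisfying (A1)}. \tag{5.3}$$

These are Saint-Venant's conditions for the gradient in $S$ to be a symmetrized gradient in $a$.

Write covectors as $\zeta=(\eta,B)$, with $\langle\zeta,(a,S)\rangle=\eta^{\mathrm T}a+\operatorname{Tr}(BS)$. The symbol of $L_{v,w}$ is $z^{\mathrm T}Bz$, where $z=(\eta^{\mathrm T}w)v-(\eta^{\mathrm T}v)w$. For $\eta\ne0$, the vector $z$ ranges over $\eta^\perp$. The common zeros of the symbols therefore form the closed set $\mathcal Z=\mathcal C\cup\mathcal Z_0$, where

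$$\mathcal C=\{(\eta,\eta\odot\xi):\eta,\xi\in\mathbb R^d\},\qquad\mathcal Z_0=\{(0,B)\}.$$

Let $\mathcal G$ be the Lie group of maps $(a,S)\mapsto(A(a+Sc),\lambda ASA^{\mathrm T})$ with $A$ invertible, $c\in\mathbb R^d$ and $\lambda\ne0$. Their transposes map $\mathcal C$ onto itself. The Lie algebra $\mathfrak g$ consists of the maps

$$(a,S)\mapsto(Aa+Sc,\ AS+SA^{\mathrm T}+\lambda S).$$

**Lemma 5.4.** (i) *If $J$ is an invertible linear map of covectors with $J\mathcal C\subset\mathcal Z$, then $J^{\mathrm T}\in\mathcal G$.*

(ii) *Let $\Gamma:\mathbb R^N\times\mathbb R^N\to\mathbb R^N$ be symmetric and bilinear, with $\Gamma(e,\cdot)\in\mathfrak g$ for all $e$. If all $L_{v,w}$ annihilate the cubics $e\mapsto\langle\zeta,e\rangle\langle\zeta,\Gamma(e,e)\rangle$, $\zeta\in\mathcal C$, then $\Gamma=0$.*

**Proof.** (i) For $\eta\ne0$, the space $\Pi_\eta=\{(t\eta,\eta\odot\xi):t\in\mathbb R,\ \xi\in\mathbb R^d\}$ has dimension $d+1$ and lies in the closure of $\mathcal C$.

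Let $W\subset\mathcal Z$ be any subspace of dimension $d+1$ not contained in $\mathcal Z_0$. It contains some $(0,B)\ne0$. For each $(\eta,B')\in W$ with $\eta\ne0$, the linear form $\eta$ divides the quadratic forms $B'$ and $B'+B$, and hence $B$. As $B$ has at most two linear factors, these $\eta$ span a line. Thus $W=\Pi_\eta$.

The $\Pi_\eta$ span all covectors, so $J\Pi_\eta\subset\mathcal Z_0$ only for $\eta$ in a proper subspace. For all other $\eta$ we get $J\Pi_\eta=\Pi_{\eta'}$ for some $\eta'$. If $\eta_1,\eta_2$ are not parallel, then $\Pi_{\eta_1}\cap\Pi_{\eta_2}=\mathbb R(0,\eta_1\odot\eta_2)$. It follows that $J\mathcal Z_0=\mathcal Z_0$. After composing with the transpose of an element of $\mathcal G$, we may assume that $J$ fixes the first component. Then $J\Pi_\eta=\Pi_\eta$ for all $\eta$.

Each $(0,\eta_1\odot\eta_2)$ is now an eigenvector. The eigenvalue is locally constant, and the products from an open set of pairs span $\mathcal Z_0$. So $J$ is a scalar $\lambda$ on $\mathcal Z_0$.

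Finally, write $J(\eta,0)=(\eta,B_\eta)$. The form $v^{\mathrm T}B_\eta v$ is linear in $\eta$ and vanishes for $\eta\perp v$, so it equals $\gamma(v)\eta^{\mathrm T}v$. All $v_i\gamma(v)$ are quadratic forms and $d\ge2$, so $\gamma$ is linear. Hence $B_\eta=\eta\odot c$.

(ii) Let $(A_e,c_e,\lambda_e)$ be the parameters of $\Gamma(e,\cdot)$. They are linear in $e$. Write $a$ for $(a,0)$ and $S$ for $(0,S)$. The identity $\Gamma(a,S)=\Gamma(S,a)$ reads

$$Sc_a=A_Sa,\qquad A_aS+SA_a^{\mathrm T}+\lambda_aS=0.$$

With $S=vv^{\mathrm T}$, the second equation gives $A_a=-\lambda_aI/2$. Then $A_aa'=A_{a'}a$ forces $\lambda_a=0$ and $A_a=0$. The first equation gives $c_a=Ma$ and $A_S=SM$ for a matrix $M$.

For independent $v,w$ and $S=vv^{\mathrm T}$ we now have

$$\Gamma(vv^{\mathrm T},ww^{\mathrm T})=\big((w^{\mathrm T}c_S)w,\ 2(v^{\mathrm T}Mw)\,v\odot w+\lambda_Sww^{\mathrm T}\big).$$

Symmetry in $v,w$ yields $c_S=0$, $\lambda_S=0$ and $M=M^{\mathrm T}$. For $\zeta=(\eta,0)$ the cubic is therefore $2(\eta^{\mathrm T}a)(\eta^{\mathrm T}SMa)$. If $|\eta|=1$ and $v\perp\eta$, then $L_{v,\eta}$ maps it to $-2v^{\mathrm T}Mv$. So $M=0$. □

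**Proof of Theorem 1.** Let $\mathcal R$ be the intersection of the residual sets of Lemmas 5.1–5.3. Let $\theta\in\mathcal R$ and $P^k=\tilde P^l$, where a tilde marks the objects of the competitor.

*Step 1: the two parameters are smoothly related.* Put $U_h=GP^{k-1}h$ and $\tilde U_h=\tilde G\tilde P^{l-1}h$. Then

$$U_h\circ\theta=\tilde U_h\circ\tilde\theta\quad\text{for all bounded }h. \tag{5.4}$$

The map $\vartheta\mapsto p_\vartheta$ is an injective immersion, as its mean and covariance show. By Lemma 5.2, so is $\vartheta\mapsto p_\vartheta P^{k-1}$. By compactness, finitely many of the $U_{h_j}$ embed a neighborhood of the closure of $\theta(\mathbb R^d)$ in a Euclidean space. Applying a smooth left inverse to (5.4), we obtain $\theta=\Phi\circ\tilde\theta$ with $\Phi$ smooth.

Let $O$ be the dense open set of Lemma 5.1(iii), and let $\mathcal E=\tilde\theta(O)$. By Lemma 5.1(ii), identities between smooth functions that hold on $\mathcal E$ may be differentiated there.

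Fix $\tilde\vartheta\in\mathcal E$ and put $\vartheta=\Phi(\tilde\vartheta)$. Let $L$ be a differential operator of order at most three that annihilates the family $\tilde p$. By the chain rule, $L(U\circ\Phi)(\tilde\vartheta)=L'U(\vartheta)$ for an operator $L'$ of order at most three. Differentiating $\tilde U_h=U_h\circ\Phi$ gives $L'U_h(\vartheta)=0$ for all $h$, that is, $(L'p_\vartheta)P^{k-1}=0$. By Lemma 5.2,

$$L'p_\vartheta=0. \tag{5.5}$$

*Step 2: under* (A3) *the relation is affine.* Put $p=q^{\otimes d}$. In the variable $\xi=S^{-1}(y-a)$, the left side of (5.5) is a combination of the functions $\xi^\beta\partial^\alpha p(\xi)$, $|\alpha|,|\beta|\le3$, with coefficients that do not depend on $p$. By (A3) the coefficients vanish. So (5.5) holds with any test function in place of $p$, and $L'$ annihilates at $\vartheta$ every function $u(a+S\xi)$ with $u$ smooth. Taking $L=L_{v,w}$, which (5.3) allows, we get

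$$L_{v,w}\langle\zeta,\Phi-\vartheta\rangle^r(\tilde\vartheta)=0,\qquad\zeta\in\mathcal C,\quad r=2,3.$$

The case $r=3$ says that $D\Phi^{\mathrm T}\mathcal C\subset\mathcal Z$. By Lemma 5.4(i), $D\Phi\in\mathcal G$ on $\mathcal E$. Differentiating local defining equations of $\mathcal G$ shows that $\Gamma=(D\Phi)^{-1}D^2\Phi$ satisfies $\Gamma(e,\cdot)\in\mathfrak g$. The case $r=2$ is the other hypothesis of Lemma 5.4(ii). Hence $D^2\Phi\circ\tilde\theta=0$ on $O$, and by continuity on $\mathbb R^d$.

Thus $D\Phi\circ\tilde\theta$ is a constant element of $\mathcal G$. Integrating and inverting, we find constants $A,b,c,\lambda,B$ such that

$$\tilde f=A(f+\Sigma^{1/2}c)+b,\qquad\tilde\Sigma^{1/2}=\lambda A\Sigma^{1/2}A^{\mathrm T}+B. \tag{5.6}$$

*Step 3: the normal case.* Use mean and covariance as coordinates in source and target, and write $\Phi=(m,V)$. Take $L=\partial_{v\odot v}-\frac12\partial_v^2$, where the first derivative now refers to the covariance. By (5.5), $L\exp(\omega^{\mathrm T}m+\frac12\omega^{\mathrm T}V\omega)=0$ on $\mathcal E$ for all $\omega$. After division by the exponential, the terms of degree four, two and one in $\omega$ give in turn

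$$\partial_vV=0,\qquad\partial_{v\odot v}V=\partial_vm\odot\partial_vm,\qquad\partial_{v\odot v}m=\tfrac12\partial_v^2m.$$

Since $D\Phi$ is invertible, $\partial_vm\ne0$ for $v\ne0$. Applying $\partial_w$ to the second identity therefore gives $\partial_w\partial_vm=0$. Differentiating the three identities now shows that $D^2\Phi=0$ on $\mathcal E$. As in Step 2,

$$\tilde f=Af+b,\qquad\tilde\Sigma=A\Sigma A^{\mathrm T}+B. \tag{5.7}$$

*Step 4: the affine map is the identity.* Regard the one-step moment generating functions as formal series in $\eta$. By (5.6) or (5.7), their difference at $x$ is $W(\theta(x),\eta)$, where

$$W((a,S),\eta)=e^{\eta^{\mathrm T}a}M(S,\eta)-e^{\eta^{\mathrm T}Aa}\tilde M(S,\eta)=\sum_\alpha g_\alpha(a,S)\eta^\alpha.$$

The $g_\alpha$ are polynomials, and $M(S,0)=\tilde M(S,0)=1$. The law $\pi\tilde P$ is invariant for $\tilde P^l=P^k$, so it equals $\pi$. Hence $\int(g_\alpha\circ\theta)\pi=0$ for all $\alpha$.

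Let $r_R$ be the dimension of the span of the $g_\alpha$ with $|\alpha|\le R$. The coordinates of $\tilde\xi$ are i.i.d., so the coefficients of these polynomials lie in a field generated over $\mathbb K$ by the constants in (5.6) or (5.7) and $R$ moments of $\tilde q$. The numbers $\mu_\beta$ satisfy $r_R$ independent affine equations over this field. By Lemma 5.3 and the additivity of transcendence degree,

$$r_R\le R+O(1). \tag{5.8}$$

Fix $S$. For polynomials $\phi$ of degree at most $R$ put

$$T\phi=\phi(\partial_a)W|_{a=0}=\phi(\eta)M-\phi(A^{\mathrm T}\eta)\tilde M,$$

truncated at degree $R$. The rank of $T$ is at most $r_R$. With respect to degree, $T$ is block triangular, with diagonal blocks $T_j\phi=\phi-\phi\circ A^{\mathrm T}$ on the forms of degree $j$.

If $A\ne I$, choose a linear form $\ell$ with $T_1\ell\ne0$. Then $T_j$ is injective on $\ell\cdot\ker T_{j-1}$. The forms of degree $j-1$ have dimension at least $j$, so $\operatorname{rank}T_j+\operatorname{rank}T_{j-1}\ge j$. Hence $r_R$ grows at least quadratically, contradicting (5.8).

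So $A=I$, and $T$ is multiplication by $M-\tilde M$. Its rank again grows at least quadratically unless $M=\tilde M$. Therefore $W=0$, and all one-step conditional moments of the two models agree. The first two give $\tilde f=f$ and $\tilde\Sigma=\Sigma$. The others give $\tilde q=q$, by (A2).

Finally, if $P^k=P^l$ with $k\ne l$, iteration and ergodicity give $p_{\theta(x)}P^{k-1}=\pi$ for all $x$. Since $\theta$ is not constant, this contradicts Lemma 5.2. □

From now on $q$ is fixed as in Theorem 2. The map $\mathcal K(\theta)=P_\theta^kH$ is smooth with values in $C_b^2(\mathbb R^d,\ell_2)$, and

$$D\mathcal K(\theta)v=\sum_{j=0}^{k-1}P^j(A_{k-1-j}v),\qquad A_i=D(GP^iH)\circ\theta. \tag{5.9}$$

The term $j=0$ is a multiplication operator and does not smooth $v$. This is why the problem is well-posed.

**Lemma 5.5.** *On a dense open subset of the interior of $\mathcal F_0$, the map $GP^{k-1}H$ is bi-Lipschitz on $\Theta_0$ and $D\mathcal K(\theta)$ is injective.*

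**Proof.** The set where $GP^{k-1}H$ is an injective immersion on $\Theta_0$, and hence bi-Lipschitz, is open. It is dense by Lemma 5.2. On this set, multiplication by $A_{k-1}$ has the bounded left inverse $(A_{k-1}^*A_{k-1})^{-1}A_{k-1}^*$. The other terms in (5.9) are compact, by Lemma 3.1 and the weights $2^{-j}$ in $H$. So $D\mathcal K$ has closed range and finite-dimensional kernel. The dimension of the kernel is upper semicontinuous, and hence locally constant on a dense open set.

Suppose that it is constant and positive on an open set, and pick $\theta_0\in\mathcal R$ there. Let $V_0$ be the kernel at $\theta_0$ and $V_1$ a closed complement. Near $\theta_0$, the operator $D\mathcal K(\theta)$ is uniformly bounded below on $V_1$, so its kernel is a graph over $V_0$. Fix $0\ne z\in V_0$, and let $v(\theta)$ be the element of the kernel in $z+V_1$. It is Lipschitz in $\theta$, because $D\mathcal K$ is. The solution of $\dot\theta=v(\theta)$ through $\theta_0$ is a nonconstant curve on which $\mathcal K$ is constant. This contradicts Theorem 1. □

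Write $\|\cdot\|_\theta$ for the norm of $L_2(\pi_\theta)$. For $\theta\in\mathcal F_0$, the densities $\pi_\theta$ lie between $\min_{\Theta_0}p_\vartheta$ and $\max_{\Theta_0}p_\vartheta$. Both bounds are positive, continuous and rapidly decreasing.

**Lemma 5.6.** *Let $\theta_0\in\mathcal R$ belong to the set of Lemma 5.5. There is $C$ such that, for all $\theta\in\mathcal F_0$ near $\theta_0$, all $\tilde\theta\in\mathcal F_0$ and all $l\le k_0$,*

$$I(l\ne k)+\|\tilde\theta-\theta\|_\theta\le C\,\|P_{\tilde\theta}^lH-P_\theta^kH\|_\theta. \tag{5.10}$$

**Proof.** Otherwise (5.10) fails with $C=n$ for some $\theta_n\to\theta_0$, $\tilde\theta_n$ and $l_n$. Along a subsequence, $l_n=l$ and $\tilde\theta_n$ converges locally uniformly to a map $\tilde\theta$ with Lipschitz derivative. The left side of (5.10) is bounded, so $P^l_{\tilde\theta}=P^k_{\theta_0}$. By Theorem 1, $l=k$ and $\tilde\theta=\theta_0$.

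Put $\delta_n=\|\tilde\theta_n-\theta_n\|_{\theta_n}>0$ and $v_n=(\tilde\theta_n-\theta_n)/\delta_n$. Telescoping gives

$$r_n:=\frac{\tilde P_n^kH-P_n^kH}{\delta_n}=\sum_{j=0}^{k-1}P_n^j(A_{n,k-1-j}v_n),\qquad\|r_n\|_{\theta_n}\to0. \tag{5.11}$$

Here $A_{n,i}(x)$ is the average of $D(G\tilde P_n^iH)$ over the segment from $\theta_n(x)$ to $\tilde\theta_n(x)$. By dominated convergence, $G\tilde P_n^iH\to GP_{\theta_0}^iH$ in $C^1(\Theta_0)$. So $A_{n,i}\to A_i$ boundedly and pointwise. The bi-Lipschitz property gives $|A_{n,k-1}v_n|\ge c|v_n|$ for large $n$. Hence

$$|v_n|\le C|r_n|+C\sum_{j=1}^{k-1}P_n^j|v_n|\le C|r_n|+C_R+T_n|v_n|,$$

where $T_nu=C\sum_{j=1}^{k-1}P_n^j(uI_R)$ and $I_R$ is the indicator of $\{|y|>R\}$.

We have $\{P_n(uI_R)\}^2\le P_n(u^2)P_nI_R$, and $P_nI_R\to0$ uniformly as $R\to\infty$. For large $R$, the positive operator $T_n$ therefore has norm at most $1/2$ on both $L_\infty$ and $L_2(\pi_{\theta_n})$. Iteration gives $|v_n|\le2C_R+\rho_n$ with $\|\rho_n\|_{\theta_n}\to0$. So we may replace $v_n$ in (5.11) by uniformly bounded truncations, at a cost $o(1)$.

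Let $v$ be a weak-star limit of the truncations along a subsequence. The terms with $j\ge1$ converge boundedly and pointwise to those of (5.9). The term $j=0$ converges weakly on compact sets. Thus the sum in (5.9) vanishes almost everywhere. Solving for its first term shows that $v$ is a smooth function of $\theta_0(x)$. So $v\in C_b^2$, and $v=0$ by Lemma 5.5.

The terms with $j\ge1$ therefore tend to zero in norm. Then (5.11) gives $c\le\|A_{n,k-1}v_n\|_{\theta_n}\to0$, a contradiction. □

**Lemma 5.7** (Paulin, 2015). *Let $\{W_i\}$ be a stationary, uniformly ergodic Markov chain and let $|g|\le4$. There is $c>0$, depending only on the mixing time, such that for $t>0$*

$$\Pr\Big(\Big|\frac1n\sum_{i=1}^ng(W_i)-Eg(W_1)\Big|>t\Big)\le2\exp\Big(-\frac{cnt^2}{\operatorname{Var}g(W_1)+t}\Big).$$

**Proof of Theorem 2.** The points $\theta_0$ to which Lemma 5.6 applies for every $k\le k_0$ are dense in $\mathcal F_0$. Let $\mathcal U$ be the union of their neighborhoods.

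On a unit cube, a $C^2$ ball has sup-norm $\epsilon$-entropy at most $C\epsilon^{-d/2}$ (Kolmogorov and Tikhomirov, 1961). Use accuracy $c\varepsilon_n(1+|j|)^3$ on the cube at $j\in\mathbb Z^d$ and sum over $j$. This gives $\log|\mathcal N_n|\le C\varepsilon_n^{-d/2}=Cn\varepsilon_n^2$.

Put $m=P_\theta^kH$. For a candidate in (2.2), put $\tilde m=P_{\tilde\theta}^lH$ and $\Delta=\|\tilde m-m\|_\theta^2$. By the telescoping in (5.11), some candidate has $\Delta\le C\varepsilon_n^2$. The variable

$$g(Z_{i-1},Z_i)=|H(Z_i)-\tilde m(Z_{i-1})|^2-|H(Z_i)-m(Z_{i-1})|^2$$

has mean $\Delta$ and variance at most $16\Delta$. By Lemma 5.7 for the chain of pairs, its average is within $\Delta/2+t$ of $\Delta$, except with probability $2e^{-cnt}$. A union bound shows that the minimizer satisfies

$$\Pr(\hat\Delta>C\varepsilon_n^2+4t)\le2k_0\exp(Cn\varepsilon_n^2-cnt).$$

Hence $E\hat\Delta\le C\varepsilon_n^2$, and the probability that $\hat\Delta$ exceeds a fixed positive constant is exponentially small. Both assertions follow from (5.10), since $S\mapsto S^2$ is Lipschitz on $\Theta_0$. □

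**Proof of Theorem 3.** This is a standard hypercube argument. Take an interior point of $\mathcal V$, and divide $[0,1]^d$ into cubes of side $b\asymp n^{-1/(4+d)}$. In each cube, add to $f_1$ either nothing or a smooth bump of height $\delta=\kappa b^2$. For $\Sigma$, add the bump times $I$ to $\Sigma^{1/2}$ instead. For small $\kappa$ all these models lie in $\mathcal V$.

A positive function $\phi$ on an interval satisfies $\phi'^2/\phi\le C\sup(|\phi|+|\phi''|)$ away from the endpoints. Applied to $t\mapsto p_{\vartheta+te}(y)$, this bounds the Fisher information. So the transition laws of two models that differ in one cube have Hellinger affinity at least $1-C\delta^2$ in that cube, and agree outside it. By Lemma 3.1, their stationary laws are $O(\delta)$ apart in total variation.

Let the second chain switch to the first kernel after $J$ visits to the cube. By Markov's inequality, this changes its path law by at most $Cnb^d/J$ in total variation. The affinity between the modified law and the first law is at least $(1-C\delta)(1-C\delta^2)^J$. Choose $J$ as a large multiple of $nb^d$, and then $\kappa$ small. Neighboring path laws are then at most $1/2$ apart in total variation. Since $\pi_\theta$ is bounded below on $[0,1]^d$, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives a risk of at least $c\delta^2\asymp n^{-4/(4+d)}$. □
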